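# THE STRONG DOEBLIN CONSTANT OF NON-NEGATIVELY CURVED DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT Non-negatively curved diffusions are known to have cutoff in total variation when the product of the spectral gap and the mixing time $T$ diverges. It is shown that this fails for the best constant $a_t$ in the strong Doeblin condition $r^t(y|x)\ge a_t\pi(y)$, that is, in separation. For sequences of such diffusions with total variation cutoff, the possible limits of $\tau\mapsto a_{\tau T}$ are exactly the distribution functions of probability laws on $[1,2]$. Each limit is attained by reflected Langevin diffusions for one fixed Gaussian density restricted to convex sets in the plane. In growing dimension, each is also attained by Brownian motions in convex bodies and on positively curved spheres. Separation cutoff fails even on explicit flat tori and Berger spheres. For continuous-time random walks on $\mathbb Z_2^m$ it holds when the product of the smallest jump rate and the mixing time diverges.

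2020 MATHEMATICS SUBJECT CLASSIFICATION 60J60, 60J05, 58J65

KEY WORDS Strong Doeblin condition, separation, cutoff, curvature, relative supremum norm.

## 1. INTRODUCTION

A Markov chain with transition density $r^t$ and limiting density $\pi$ satisfies the strong Doeblin condition if $r^t(y|x)\ge a_t\pi(y)$ for all $x,y$ and some $a_t>0$. Holden (2000) proved that $t$ steps then multiply the relative supremum norm of the error by at most $1-a_t$. Under detailed balance he showed that the condition is also necessary for convergence in this norm. From now on $a_t$ is the best constant, so $1-a_t$ is the separation distance of Aldous and Diaconis (1987). This paper asks how closely $a_t$ follows the convergence that it is used to bound.

For non-negatively curved diffusions the convergence itself is well understood. This class contains the Langevin diffusions with log-concave targets and the Brownian motions on manifolds of non-negative Ricci curvature. Salez (2025) proved that they converge abruptly in total variation, or have *cutoff*, exactly when the product of the spectral gap and the mixing time diverges. See Pedrotti and Salez (2026) for a later criterion for Markov chains. The same product condition characterises cutoff in $L^p$ for $1<p\le\infty$ (Chen and Saloff-Coste, 2008).

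There is good reason to expect the same of $a_t$. The product condition characterises separation cutoff for birth and death chains (Diaconis and Saloff-Coste, 2006; Ding, Lubetzky and Peres, 2010). Separation cutoff also holds on round spheres (Arnaudon, Coulibaly-Pasquier and Miclo, 2024), and on the standard flat torus and projective spaces (Coulibaly-Pasquier, 2026).

This paper shows that the expectation is false, and determines what can happen instead. With total variation cutoff at time $T$, classical inequalities force $a_t$ to rise from 0 to 1 between the times $T$ and $2T$. Non-negative curvature imposes no further restriction on this time scale.

- Every distribution function on $[1,2]$ is a limit of $\tau\mapsto a_{\tau T}$. The targets may be restrictions of any one non-isotropic Gaussian density to convex sets in the plane (Theorem 1).
- In growing dimension the same holds without a drift, in convex bodies and on spheres of positive sectional curvature (Theorem 2).
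- Homogeneity does not restore separation cutoff. It fails on flat tori and on Berger spheres, with an explicit limit (Theorem 3).

Two positive results locate the failure. Every finite negative moment of $r^t/\pi$ does have cutoff (Corollary). For random walks on $\mathbb Z_2^m$, the product condition becomes sufficient when the smallest jump rate replaces the spectral gap (Theorem 4).

The closest earlier work is Hermon, Lacoin and Peres (2016). They constructed reversible chains showing that neither of total variation cutoff and separation cutoff implies the other, with no curvature requirement. Teyssier (2025) realised arbitrary total variation profiles inside the cutoff window for general chains. The profiles below live on the scale of the mixing time itself. The limits that are possible on homogeneous spaces are not classified here.

## 2. A REVERSIBLE MARKOV CHAIN

Let $\Omega$ be a compact connected Riemannian manifold whose boundary is convex or empty, and let $\pi\propto e^{-V}$ be a smooth probability density. The *Langevin diffusion* has generator $\Delta-\nabla V\cdot\nabla$ and is reflected at the boundary. It is *non-negatively curved* if $\mathrm{Ric}+\nabla^2V\ge0$, and it is a *Brownian motion* if $V$ is constant. Observed at integer times it is a Markov chain satisfying detailed balance. The definitions and the Proposition below also apply to irreducible reversible chains in continuous time on a finite set.

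Write $P_t$ for the semigroup and $\lambda$ for the spectral gap. The ratio $k_t(x,y)=r^t(y|x)/\pi(y)$ is continuous and symmetric. Define

$$a_t=\min_{x,y}k_t(x,y),\qquad d_t=\max_x\|r^t(\cdot|x)-\pi\|_{\rm TV}.$$

Both $a_t$ and $1-d_t$ increase to 1. An initial relative error $f=p^0/\pi-1$ becomes $P_tf$ at time $t$. The exact contraction factor in the relative supremum norm is therefore

$$\varrho_t=\sup\Big\{\|P_tf\|_\infty:\ \int f\,d\pi=0,\ \|f\|_\infty\le1\Big\}.$$

Consider a sequence of chains, with the index suppressed. It has *cutoff at time $T$* if $d_{\tau T}\to1$ for $\tau<1$ and $d_{\tau T}\to0$ for $\tau>1$. *Separation cutoff* means that the same holds for $1-a_t$, possibly with other times.

A sequence with cutoff at time $T$ has *Doeblin profile* $\alpha$ if $a_{\tau T}\to\alpha(\tau)$ at every continuity point of the non-decreasing function $\alpha$. By Helly's theorem some subsequence has a profile. If $0<\alpha<1$ on an interval, there is no separation cutoff.

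Call $\alpha$ *admissible* if it is non-decreasing, equals 0 on $(0,1)$ and equals 1 on $(2,\infty)$. The following known inequalities are used throughout.

PROPOSITION For $t>0$,

$$d_t\le\varrho_t\le\min\{2d_t,\,1-a_t\},\qquad e^{-\lambda t}\le\varrho_t,\qquad a_{2t}\ge(1-2d_t)_+^2 .$$

Hence cutoff at time $T$ is the same as cutoff for $\varrho_t$, and it implies the product condition $\lambda T\to\infty$. Moreover, every Doeblin profile is admissible.

PROOF The choice $f=1_A-\pi(A)$ gives $d_t\le\varrho_t$, and an eigenfunction gives $e^{-\lambda t}\le\varrho_t$. For centred $f$ we have $P_tf(x)=\int(k_t(x,\cdot)-c)f\,d\pi$ for every constant $c$. The two upper bounds follow from $c=1$ and $c=a_t$. Finally,

$$k_{2t}(x,y)=\int k_t(x,\cdot)k_t(y,\cdot)\,d\pi\ge\Big(\int\min\{k_t(x,\cdot),k_t(y,\cdot)\}\,d\pi\Big)^2\ge(1-2d_t)_+^2 .\qquad\square$$

## 3. ASSUMING A GAUSSIAN TARGET

Fix $\beta>1$, and let $\gamma$ be the probability law on $\mathbb R^2$ with density proportional to $\exp(-(x_1^2+\beta x_2^2)/2)$.

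THEOREM 1. *For every admissible $\alpha$ there are smooth convex bodies $\Omega_n\subset\mathbb R^2$ with $\gamma(\Omega_n)\to1$, and times $T_n\to\infty$, such that the Langevin diffusions with targets $\gamma(\cdot\,|\,\Omega_n)$ have cutoff at time $T_n$ and Doeblin profile $\alpha$. Consequently, the Doeblin profiles of non-negatively curved diffusions with cutoff are exactly the admissible functions.*

These diffusions have curvature at least 1, and so spectral gap at least 1. The condition number $\beta$ may be arbitrarily close to 1.

The idea is that after the mixing time, the logarithm of the unrestricted Gaussian kernel is a sum of a slow and a fast mode. The domain is shaped so that when the slow mode equals $-u$, the fast mode is at least a multiple of $u^\beta$. The worst pair of states then gives the minimum of $-u+cu^\beta$. That pair moves as time passes, but the minimum stays the same.

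PROOF Admissible functions are distribution functions of laws on $[1,2]$, and weak convergence is metrisable. By a diagonal argument it suffices to treat a dense set of laws. We take the finitely supported laws with an atom at 1. For these, $\alpha=e^{-\psi}$ on $(1,\infty)$, where

$$\psi(\tau)=\max\big(\{0\}\cup\{\psi_i:\ \tau<1+\sigma_i\}\big)$$

for finitely many $\psi_i>0$ and $\sigma_i\in(0,1]$, $i\ge1$. These numbers are fixed, and $T\to\infty$.

*Step 1. The domain.* Choose $b_i>0$ such that

$$\min_{u\ge0}\,(-u+\beta b_iu^\beta)=-\psi_i,\tag{1}$$

and let $u_i$ be the minimiser. This is possible because $u_i=(\beta^2b_i)^{-1/(\beta-1)}$ and the minimum is $-u_i(1-1/\beta)$. Define the curves

$$\Gamma_0=\{(-v,v^\beta):0\le v\le e^T\},\qquad \Gamma_i=\{(v,b_iv^\beta):0\le v\le e^{\sigma_iT}\}.$$

Put $H=e^{\beta T}\max\{1,b_1,b_2,\dots\}$. Let $K$ consist of the points $(x_1,h)$ such that $x_2\le h\le H$ for some $(x_1,x_2)$ in the convex hull of the curves. Then $K$ is compact and convex, contains 0, and lies in $[-e^T,e^T]\times[0,H]$.

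For $0\le\theta\le1$, the linear map $x\mapsto(\theta x_1,\theta^\beta x_2)$ takes each curve into itself. Hence

$$x\in K,\quad 0\le\theta\le1,\quad \theta^\beta x_2\le h\le H\quad\Longrightarrow\quad(\theta x_1,h)\in K.\tag{2}$$

Write $K^M$ for the closed $M$-neighbourhood of $K$. Let $\Omega$ be a smooth convex body with $K^T\subset\Omega\subset K^{2T}$. It contains the disc of radius $T$ about 0, so $\gamma(\Omega)\to1$.

Put $\beta_1=1$, $\beta_2=\beta$ and $S_sx=(e^{-s}x_1,e^{-\beta s}x_2)$. By (2), $S_sK\subset K$. Without reflection, the process from $x$ is $S_sx+U(s)$, where

$$dU_j=-\beta_jU_j\,ds+\sqrt2\,dW_j,\qquad U(0)=0,$$

and $W$ is a standard Brownian motion. Integration by parts gives $|U_j(s)|\le2\sqrt2\max_{v\le s}|W_j(v)|$. So the event

$$G=\Big\{\max_{s\le3T}|U(s)|\le T/10\Big\}$$

has probability tending to 1. On $G$, the reflected process $X$ from any $x\in K$ avoids the boundary up to time $3T$, and

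$$X_s=S_sx+U(s).\tag{3}$$

*Step 2. The kernel without reflection.* Its density $m_t$ with respect to $\gamma$ is given by Mehler's formula

$$\log m_t(x,y)=\sum_{j=1}^2\left(\frac{\beta_jx_jy_j}{2\sinh\beta_jt}-\frac{\beta_j(x_j^2+y_j^2)}{2(e^{2\beta_jt}-1)}-\frac12\log(1-e^{-2\beta_jt})\right).$$

In Steps 2 and 3 assume that $t/T\to\tau\in(1,3)$. On $\Omega$ we have $|x_j|=O(e^{\beta_jT})$. Hence, uniformly on $\Omega\times\Omega$,

$$\log m_t(x,y)=Q_t(x,y)+o(1),\qquad Q_t(x,y)=e^{-t}x_1y_1+\beta e^{-\beta t}x_2y_2 .\tag{4}$$

Moving $x$ and $y$ by $O(T)$ changes $Q_t$ by $o(1)$.

On $K\times K$ the form $Q_t$ is bilinear and non-decreasing in $x_2$ and $y_2$. Its minimum is therefore attained with both points on the curves. It is non-negative if $x_1y_1\ge0$. For $x=(-v,v^\beta)\in\Gamma_0$ and $y=(w,b_iw^\beta)\in\Gamma_i$ it equals $-u+\beta b_iu^\beta$, where $u=e^{-t}vw$ ranges over $[0,e^{(1+\sigma_i)T-t}]$. If $\tau$ differs from all $1+\sigma_i$, then (1) gives

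$$\min_{K\times K}Q_t\to-\psi(\tau).\tag{5}$$

*Step 3. The lower bound.* We claim that, uniformly in $x,y\in K$ and in $\tilde x,\tilde y$ with $|\tilde x-x|\le T/4$ and $|\tilde y-y|\le T/4$,

$$k_t(\tilde x,\tilde y)\ge(1-o(1))\exp\big(\min\{Q_t(x,y),0\}\big).\tag{6}$$

Discarding the paths that meet the boundary gives

$$k_t(\tilde x,\tilde y)\ge\gamma(\Omega)\,m_t(\tilde x,\tilde y)\,p,\tag{7}$$

where $p$ is the probability that the unreflected bridge from $\tilde x$ to $\tilde y$ stays in the interior of $\Omega$.

Put $A_j(s)=\sinh(\beta_j(t-s))/\sinh(\beta_jt)$. The bridge from $x$ to $y$ has mean

$$\mu_j(s)=A_j(s)x_j+A_j(t-s)y_j.$$

The mean of the bridge from $\tilde x$ to $\tilde y$ is within $T/2$ of $\mu$. The centred bridge has the law of $Z_j(s)=U_j(s)-A_j(t-s)U_j(t)$, so $\mathbb P(\max|Z|\le T/5)\to1$.

Convexity in $s$ gives $A_2(s)+A_2(t-s)\le1$, and so $\mu_2\le H$. Also $A_1^\beta\le A_2$. Indeed, both sides equal 1 at $s=0$, and their logarithmic derivatives satisfy $-\beta\coth(t-s)\le-\beta\coth\beta(t-s)$. Together with (2), this shows that

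$$(v,\mu_2(s))\in K\quad\text{if $v$ lies between 0 and $A_1(s)x_1$, or between 0 and $A_1(t-s)y_1$.}\tag{8}$$

If $x_1y_1\le0$, then (8) gives $\mu(s)\in K$ for all $s$. Hence $p\to1$, and (6) follows from (4) and (7).

Now let $x_1y_1>0$. Let $h(s)$ be whichever of $A_1(s)x_1$ and $A_1(t-s)y_1$ is smaller in modulus. Then $h(0)=h(t)=0$, and $\mu-(h,0)$ stays in $K$ by (8). The event $\{\max|Z|\le T/5\}$ is symmetric, so the Cameron–Martin formula and Jensen's inequality give

$$p\ge\mathbb P\big(\max|Z+(h,0)|\le T/5\big)\ge\exp\Big(-\frac14\int_0^t(\dot h^2+h^2)\,ds\Big)\,\mathbb P\big(\max|Z|\le T/5\big).$$

We have $\ddot h=h$ except at the time $s_*$ where the two terms are equal. Integration by parts gives

$$\int_0^t(\dot h^2+h^2)\,ds=h(s_*)\big(\dot h(s_*-)-\dot h(s_*+)\big)=\frac{x_1y_1}{\sinh t}.$$

For large $t$, a quarter of this is at most $e^{-t}x_1y_1\le Q_t(x,y)$. By (4) and (7), $k_t(\tilde x,\tilde y)\ge1-o(1)$. This proves (6).

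It remains to reach arbitrary points of $\Omega$. Since $\Omega$ is convex, two reflected processes driven by the same $W$ satisfy $|X_s-X'_s|\le e^{-s}|X_0-X'_0|$. Take $X_0'\in K$ within $2T$ of $X_0$. By (3) and $2e^{-3}<1/10$, we have $X_3\in K^{T/4}$ on $G$, for every $X_0\in\Omega$.

By symmetry of the kernel, $k_{t+6}(x,y)=\mathbb E\,k_t(X_3,Y_3)$ for independent processes started at $x$ and $y$. So (5) and (6) give

$$\liminf a_{\tau T}\ge e^{-\psi(\tau)}\qquad(1<\tau<3,\ \ \tau\ne1+\sigma_i).\tag{9}$$

*Step 4. Cutoff.* Let $t/T\to\tau\in(1,3)$. Taking $y=0$ in (6) shows that $k_{t+3}(x,\tilde y)\ge1-o(1)$ for all $x\in\Omega$ and $|\tilde y|\le T/4$. This disc has $\pi$-measure tending to 1. Thus $d_{\tau T}\to0$ for $\tau>1$.

For $\tau<1$, start at $x^*=(-e^T,e^{\beta T})\in K$. On $G$, equation (3) puts $X_{\tau T}$ outside the same disc. Thus $d_{\tau T}\to1$.

*Step 5. The upper bound.* Rare reflections could in principle increase the density ratio greatly. We exclude this as follows. Let $z\in K$ and $s\le3T$ depend on $T$ in such a way that $s\to\infty$ and $S_sz=\zeta$ is fixed. We claim that

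$$k_s(z,\cdot)1_\Omega\to g_\zeta\ \text{ in }L^2(\gamma),\qquad g_\zeta(v)=\exp\sum_j\beta_j\big(\zeta_jv_j-\zeta_j^2/2\big).\tag{10}$$

By (3), $X_s=\zeta+U(s)$ with probability tending to 1. The law of $U(s)$ tends to $\gamma$ in total variation. This gives convergence in $L^1(\gamma)$, so it is enough to bound $\|k_s(z,\cdot)\|_{L^4(\pi)}$.

Put $D_v=X_v-S_vz$ and $\Phi=\exp(|D|^2/4)$. Reflection cannot increase $|D|$, since $S_vz$ lies in the convex set $\Omega$. By Itô's formula, the remaining drift of $\Phi$ is at most $\Phi(1-|D|^2/4)\le e-\Phi$. Hence

$$\mathbb E\exp(|D_v|^2/4)\le e\qquad\text{for all }v\ge0.\tag{11}$$

Wang's Harnack inequality (Wang, 1997; see Wang, 2014, Chapter 3, for convex boundaries) states that a non-negatively curved diffusion satisfies, for $f\ge0$ and $q>1$,

$$(P_uf(x))^q\le P_u(f^q)(y)\,\exp\frac{q\,\mathrm{dist}(x,y)^2}{4(q-1)u}.$$

Take $q=4/3$ and $u=12$, and integrate $y$ over the unit disc with respect to $\pi$. By duality,

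$$\|k_{12}(x,\cdot)\|_{L^4(\pi)}\le C\exp\big((|x|+1)^2/16\big),$$

with $C$ independent of $T$. Now $k_s(z,\cdot)=\mathbb E\,k_{12}(X_{s-12},\cdot)$ and $|X_{s-12}|\le|D_{s-12}|+e^{12\beta}|\zeta|$. Minkowski's inequality and (11) give the required bound, which proves (10).

Let $1<\tau<1+\sigma_i$ and $t=\tau T$. Put $w=u_ie^{t-T}$ and $y=(w,b_iw^\beta)$. This point lies on $\Gamma_i$ for large $T$. The points

$$\xi=S_Tx^*=(-1,1),\qquad\eta=S_{t-T}y=(u_i,b_iu_i^\beta)$$

do not depend on $T$. By (10) and (1),

$$k_t(x^*,y)=\int k_T(x^*,\cdot)\,k_{t-T}(y,\cdot)\,d\pi\to\int g_\xi g_\eta\,d\gamma=\exp(-u_i+\beta b_iu_i^\beta)=e^{-\psi_i}.$$

Since also $a_t\le1$, we get $\limsup a_{\tau T}\le e^{-\psi(\tau)}$ for $\tau>1$. With (9), Step 4 and the Proposition, this shows that the profile is $\alpha$. $\square$

## 4. WITHOUT A DRIFT

Neither the drift nor the boundary is needed if the dimension may grow.

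THEOREM 2. *Every admissible $\alpha$ is the Doeblin profile of a sequence with cutoff in each of the following classes, with no bound on the dimension:*

*(i) reflected Brownian motions in smooth convex bodies;*

*(ii) Brownian motions on spheres with smooth metrics of positive sectional curvature.*

The proof uses Theorem 3.3 of Ambrosio, Honda and Tewodrose (2018), in the following form. Suppose that compact $\mathrm{RCD}^*(c,N)$ probability spaces, with $c\in\mathbb R$ and $N<\infty$ fixed, converge to a compact space in the measured Gromov–Hausdorff sense. Then their heat kernels satisfy $k^i_t(x_i,y_i)\to k_t(x,y)$ whenever $t>0$, $x_i\to x$ and $y_i\to y$. By compactness, $a_t$ and $d_t$ then converge for every $t>0$.

A closed manifold or a Euclidean convex body of dimension $m<N$, with weight $e^{-V}$, is $\mathrm{RCD}^*(c,N)$ when $\mathrm{Ric}+\nabla^2V-\nabla V\otimes\nabla V/(N-m)\ge c$.

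PROOF Fix one space $(\Omega,\pi)$ from Theorem 1, with $V=(x_1^2+\beta x_2^2)/2$. By a diagonal argument it suffices to approximate its functions $a_t$ and $d_t$ pointwise within each class.

For integers $N\ge2\max_\Omega V$, put $w=1-V/N$ and $\pi_N\propto w^N$. The potentials $-N\log w$ are convex, have uniformly bounded gradients, and tend uniformly to $V$. So the spaces $(\Omega,\pi_N)$ are $\mathrm{RCD}^*(c,3)$ for a single $c$, and they converge to $(\Omega,\pi)$. It is thus enough to approximate $(\Omega,\pi_N)$ for fixed $N$.

Since $w$ is concave, the body

$$C_{\varepsilon,\ell}=\{(x,z)\in\Omega\times\mathbb R^\ell:\ |z|\le\varepsilon w(x)\}$$

is convex. For $\ell=N$, projection onto $\Omega$ takes the uniform law to $\pi_N$ and changes distances by at most $2\varepsilon$. So $C_{\varepsilon,N}\to(\Omega,\pi_N)$ as $\varepsilon\to0$.

For (ii), use the boundary of $C_{\varepsilon,N+1}$. The area of the part $|z|=\varepsilon w(x)$ projects to a constant multiple of

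$$\varepsilon^Nw^N(1+\varepsilon^2|\nabla w|^2)^{1/2}\,dx,$$

and the rest has area $O(\varepsilon^{N+1})$. The intrinsic distance between points above $x$ and $x'$ is $|x-x'|+O(\varepsilon)$. These hypersurfaces, with normalised area, therefore also tend to $(\Omega,\pi_N)$.

Every convex body is a Hausdorff limit of smooth bodies with positive principal curvatures. The intrinsic metrics and area measures of the boundaries then converge (Schneider, 2014; Burago, Burago and Ivanov, 2001, Section 10.2). We may thus use such smooth bodies in both constructions. Their boundaries are spheres, and have positive sectional curvature by the Gauss equation. All the approximating spaces are $\mathrm{RCD}^*(0,N+3)$, so the stability theorem applies. $\square$

The next examples are explicit and homogeneous. Fix $\kappa>0$, let $n\ge4$ be even, and put $T=\frac12\log n$. Consider the generators

$$\sum_{j=1}^n\partial_j^2+\frac\kappa T\Big(\sum_{j=1}^n\partial_j\Big)^2\quad\text{on }(\mathbb R/2\pi\mathbb Z)^n,\qquad\quad\frac1n\Delta+\frac\kappa T\,J^2\quad\text{on }S^{n-1}\subset\mathbb C^{n/2},\tag{12}$$

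where $J$ generates the rotations $x\mapsto e^{i\theta}x$. The first is the Laplacian of a flat torus. The second is the Laplacian of a Berger sphere, that is, a round sphere with shortened Hopf circles. It has positive sectional curvature.

THEOREM 3. *Both sequences in (12) have cutoff at time $T$. For $1<\tau<2$,*

$$a_{\tau T}\to\min_{u\ge0}\mathbb E\,e^{-u\cos\Theta}\in(0,1),\qquad\text{where }\Theta\sim N(0,2\kappa\tau).$$

*In particular, neither sequence has separation cutoff.*

On a homogeneous space, $\int\min_xr^t(y|x)\,dy=a_t$. So cutoff cannot be restored by replacing $\pi$ with another minorising measure. Adding a move at rate of order $1/T$ resembles Pak's counterexample in total variation (Levin and Peres, 2017, Chapter 18). Here, however, the added move leaves total variation cutoff intact.

PROOF Let $k^0_t$ be the kernel for $\kappa=0$, and let $t=\tau T$. Write $e^{i\theta}y$ for the circle action in both cases; on the torus it adds $\theta$ to every coordinate. The two terms of each generator commute, so

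$$k_t(x,y)=\mathbb E\,k^0_t(x,e^{i\Theta}y).\tag{13}$$

On the torus put $\zeta=n^{-1}\sum_je^{i(y_j-x_j)}$ and $R=2ne^{-t}$. On the sphere put $\zeta=\sum_j\bar x_jy_j$ and $R=ne^{-t}$. In both cases $\zeta$ ranges over the closed unit disc, and the action multiplies it by $e^{i\theta}$. Let $v=\operatorname{Re}\zeta$.

For $1<\tau<2$ we have $R\to\infty$ and $R=o(\sqrt n)$. We claim that for each fixed $C>0$, uniformly in $x,y$,

$$k^0_t=e^{Rv}+o(1)\ \text{ if }|Rv|\le C,\qquad k^0_t\ge e^C-o(1)\ \text{ if }Rv\ge C.\tag{14}$$

On the circle, the logarithm of the heat kernel is $2e^{-t}\cos(y-x)+O(e^{-2t})$. On the torus this gives $\log k_t^0=Rv+O(ne^{-2t})$, and (14) follows.

On the sphere, the expansion in spherical harmonics and Laplace's formula for the Gegenbauer polynomials give

$$k^0_t=\mathbb E\sum_{\ell\ge0}\frac{c_\ell}{\ell!}\big(Rv+iR\sqrt{1-v^2}\,Y\big)^\ell,\qquad c_\ell=\frac{\ell!\,N_\ell}{n^\ell}\,e^{-\ell(\ell-2)t/n}.$$

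Here $Y$ is a coordinate of a uniform point of $S^{n-2}$, and $N_\ell=\binom{n+\ell-1}{\ell}-\binom{n+\ell-3}{\ell-2}$. For fixed $\ell$ we have $c_\ell\to1$. Since $\ell!N_\ell n^{-\ell}\le e^{\ell(\ell-1)/(2n)}$, we also have $0\le c_\ell\le2$ for all $\ell$ once $n$ is large.

Moreover, $RY\to0$ in probability, and $\mathbb Ee^{2R|Y|}\le2e^{2R^2/(n-1)}$ is bounded. Uniform integrability gives the first part of (14). The second part follows because the spherical heat kernel increases with $v$ (Cheeger and Yau, 1981).

Put $F(z)=\mathbb E\exp\operatorname{Re}(ze^{i\Theta})$ and $p_0=\min_\phi\mathbb P(\cos(\Theta+\phi)\ge1/2)>0$. Choose $C$ with $p_0e^C>1$. By (13) and (14),

$$k_t=F(R\zeta)+o(1)\ \text{ if }R|\zeta|\le2C,\qquad k_t\ge p_0e^C-o(1)\ \text{ if }R|\zeta|\ge2C.$$

Likewise $F(z)>1=F(0)$ for $|z|\ge2C$. Hence $a_t\to\min F>0$.

The function $F$ is convex and invariant under conjugation, so its minimum is attained on the real axis. There $F'(0)=\mathbb E\cos\Theta>0$. The minimum is therefore less than 1 and is attained at a negative point, as stated.

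Under $\pi$ we have $\mathbb E|\zeta|^2\le2/n$. For $1<\tau<2$ this gives $R\zeta\to0$ in probability. Hence $k_t\to1$ in probability, and $d_t\to0$.

Finally let $\tau<1$. For the process with $\kappa=0$, the variable $v$ has mean at least $e^{-t}$ and variance at most $1/n$ at time $t$. On the sphere this follows from the eigenfunctions $v$ and $v^2-1/n$, whose eigenvalues are $1-1/n$ and 2. The law of $|\zeta|$ does not depend on $\kappa$, and $e^{-t}\sqrt n\to\infty$. So the event $|\zeta|\ge e^{-t}/2$ shows that $d_t\to1$. $\square$

## 5. OTHER NORMS

The strong Doeblin constant is the endpoint of a scale. For $q>0$ define

$$M_q(t)=\max_x\int k_t(x,\cdot)^{-q}\,d\pi .$$

Then $M_q(t)\ge1$, and $M_q(t)^{1/q}\to1/a_t$ as $q\to\infty$. The loss of cutoff occurs only at this endpoint.

COROLLARY Consider any sequence from Section 2 with cutoff, and fix $q>0$. Let $t(M)=\inf\{t:M_q(t)\le M\}$. Then $t(M')/t(M)\to1$ for all $1<M'<M$.

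PROOF By Jensen's inequality, $M_q$ is non-increasing. If $M_q(t)\le M$, then $k_t(x,\cdot)\ge(2M)^{-1/q}$ on a set of measure at least $1/2$. So $d_t$ is bounded away from 1, and $\liminf t(M)/T\ge1$.

Fix $\delta>0$ and put $t=(1+\delta)t(M)$, so that $d_t\to0$. The function $g=k_t(x,\cdot)^{-q/2}$ tends to 1 in probability and satisfies $\int g^2d\pi\le M$. Hence $\int g\,d\pi\to1$, uniformly in $x$. Jensen's inequality gives $k_{t+s}(x,\cdot)^{-q/2}\le P_sg$, and therefore

$$M_q(t+s)\le1+o(1)+Me^{-2\lambda s}.$$

Take $s=\delta t(M)$. By the Proposition $\lambda s\to\infty$, so $t(M')\le(1+2\delta)t(M)$ eventually. $\square$

## 6. EIGENVALUES AND JUMP RATES

For birth and death chains in continuous time, $a_t$ is the distribution function of a sum of independent exponential variables whose rates are the non-zero eigenvalues (Diaconis and Saloff-Coste, 2006; Ding, Lubetzky and Peres, 2010). The spectral gap then controls the length of the transition. Theorems 1–3 show that it does not do so under non-negative curvature in general. For the following class of non-negatively curved chains, the smallest jump rate takes its place.

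THEOREM 4. *Let $z_1,\dots,z_N$ generate $\mathbb Z_2^m$. Consider the continuous-time random walk that adds $z_i$ at rate $q_i\ge q>0$. Then*

$$a_{t+w}\ge\sqrt{a_t}\quad\text{for all }t>0,\qquad\text{where }w=\frac{\log2}{2q}.$$

*A sequence of such walks has separation cutoff if $qT\to\infty$, where $T=\inf\{t:d_t\le1/2\}$.*

Example 2 shows that no lower bound $qT\ge\kappa$ with fixed $\kappa$ is sufficient. The proof duplicates the variables, as in Ginibre (1970).

PROOF The walk is the image of $N$ independent two-state chains under a surjective homomorphism $\{-1,1\}^N\to\mathbb Z_2^m$. Let $h$ and $h'$ be independent and uniform on its kernel, and put

$$F(b)=\mathbb E\prod_i(1+b_ih_i).$$

The values of $k_t$ are the values of $F$ at the points with $b_i=\pm e^{-2q_it}$. Since $F$ is affine in each variable,

$$a_t=\min\{F(b):\ |b_i|\le e^{-2q_it}\text{ for all }i\}.$$

The coefficients of $F$ are means of characters, so each is 0 or 1. In particular $F(b)\ge1$ when all $b_i\ge0$.

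Suppose that $|b_i|\le e^{-2q_i(t+w)}$ for all $i$. The elements $h$ and $hh'$ are independent and uniform, so

$$F(b)^2=\mathbb E\prod_i(1+b_ih_i)(1+b_ih_ih_i')=\mathbb E\Big[F(b')\prod_i(1+b_i^2h_i')\Big],\qquad b_i'=\frac{b_i(1+h_i')}{1+b_i^2h_i'}.$$

Here $|b_i'|\le2|b_i|\le e^{-2q_it}$. Thus $F(b)^2\ge a_t\,F(b_1^2,\dots,b_N^2)\ge a_t$, which proves the inequality.

Choose $T'$ with $a_{T'}=1/2$. The Proposition gives $T'\ge T$, so $w=o(T')$. Iterating the inequality gives $a_{T'+jw}\ge2^{-2^{-j}}$ and $a_{T'-jw}\le2^{-2^j}$ for each fixed $j$, eventually. This proves separation cutoff. $\square$

## 7. SOME EXAMPLES

EXAMPLE 1. Take $\beta=2$ and $b_1=\sigma_1=1$ in the proof of Theorem 1. Then $K$ is the parabolic cap

$$K=\{x:\ x_1^2\le x_2\le e^{2T}\},$$

and the minimum of $-u+2u^2$ is $-1/8$. For every $1<\tau<2$,

$$\varrho_{\tau T}\to0,\qquad a_{\tau T}\to e^{-1/8}.$$

The true contraction factor in the relative supremum norm vanishes just after time $T$. The bound $1-a_t$ stays near $0.1175$ for a whole further mixing time.

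EXAMPLE 2. On $\{-1,1\}^n$, flip each coordinate at rate $1/2$. In addition, flip all coordinates together at rate $\kappa/T$, where $T=\frac12\log n$. With $t=\tau T$ and $\eta=e^{-2\kappa\tau}$,

$$k_t(\mathbf 1,x)=\frac{1+\eta}2\prod_i(1+e^{-t}x_i)+\frac{1-\eta}2\prod_i(1-e^{-t}x_i).$$

For $\tau>1$ the two products equal $\exp(\pm u+o(1))$, where $u=e^{-t}\sum_ix_i$. Under the uniform law $u\to0$ in probability, so $d_t\to0$. For $\tau<1$ the statistic $|\sum_ix_i|$ shows that $d_t\to1$. Thus there is cutoff at time $T$.

For $1<\tau<2$ the values of $u$ become dense in $\mathbb R$. Minimising over $u$ gives

$$a_{\tau T}\to\big(1-e^{-4\kappa\tau}\big)^{1/2}.$$

There is no separation cutoff. For large $n$ the smallest jump rate satisfies $qT=\kappa$, and $\kappa$ may be any positive constant.
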